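\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\Call}{\mathfrak{C}_{\mathrm{all}}}
\newcommand{\Cdyn}{\mathfrak{C}_{\mathrm{dyn}}}
\newcommand{\Chit}{\mathfrak{C}_{\mathrm{hit}}}
\newcommand{\Cgoal}{\mathfrak{C}_{\mathrm{goal}}}
\newcommand{\mugoal}{\mu_{\mathrm{goal}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\mathrm{err}}

\title{How Many Trajectories Does Offline Goal Reaching Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
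We determine how the horizon $H$ affects offline reinforcement learning from trajectories with general value function approximation. Under realizability, Bellman completeness and concentrability $C$, the minimax number of trajectories for an $\eps$-optimal policy is $\Theta(C\min\{C,H\}\log|\FF|/\eps^2)$. This number stays bounded as $H\to\infty$, even if the behavior policy is unknown and history dependent. If the data cover only one policy, the factor $C\min\{C,H\}$ becomes $CH$, and we prove that no algorithm avoids this once $H\ge1/\eps$. If second moments of the Bellman targets are also representable, and coverage is measured by hitting probabilities, the factor drops to $C$, as in contextual bandits. All three rates are tight up to absolute constants. The upper bounds come from one family of tests, and they extend to contextual goal-oriented problems with unlabeled trajectories and positive goal examples.
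\end{abstract}

\section{Introduction}

Goal-reaching tasks are often long. A warehouse robot may issue thousands of commands before it reaches the requested shelf, and doubling its control frequency doubles the horizon without changing the task. Should the robot then need twice as many logged episodes?

Fan et al.~\cite{fan} formalized offline \emph{Contextual Goal-Oriented} (CGO) problems, in which a policy is learned from unlabeled dynamics data and from examples of goals. They proved that positive examples suffice, by a reduction to offline reinforcement learning (RL) under Bellman completeness. Their guarantee inherits the horizon dependence of offline RL, which enters through their coverage coefficient. Whether long horizons really require more episodes is the question of Jiang and Agarwal~\cite{ja}. It has been answered for tabular, linear and model-based learning. To our knowledge it has remained open in the standard model of offline RL, where the learner has only a class of value functions.

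The evidence so far points to a real cost. With values in $[0,1]$, the best known bound in this model is $O(CH^2\log|\FF|/\eps^2)$ transitions~\cite{xj}, which amounts to order $H$ trajectories. Xi and Xie~\cite{xixie} recently proved that $\Omega(H^2)$ independent transitions are necessary, even when $C$ and $|\FF|$ are constants.

In this work we show that this cost disappears when the data are trajectories, and we identify when it returns. Table~\ref{tab} gives the results. The central observation is that \textbf{a trajectory of any length accumulates only a constant amount of noise in the optimal value, whichever policy produced it}. Consequently the \emph{total} Bellman error along a trajectory can be tested as accurately as one bounded mean. A second argument shows that ordinary concentrability prevents errors from hiding in rare, long episodes.

\begin{table}[h]
\centering
\begin{tabular}{llll}
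\toprule
Coverage $C$ of & Representable backups & Minimax trajectories & Theorems\\
\midrule
all policies & first moments & $\Theta(C\min\{C,H\}\,L/\eps^2)$ & \ref{th:all}, \ref{th:lower}(a)\\
one policy & first moments & $\Theta(CH\,L/\eps^2)$ for $H\ge 1/\eps$ & \ref{th:single}(i), \ref{th:lower}(b)\\
one policy (hitting) & first and second moments & $\Theta(C\,L/\eps^2)$ & \ref{th:single}(ii), \ref{th:lower}(c)\\
\bottomrule
\end{tabular}
\caption{Trajectories needed for regret $\eps$ at constant confidence. Here $L$ is the logarithm of the size of the function classes. Learning goals from positive examples adds a regret term of order $1/n$.}
\label{tab}
\end{table}

The first row uses no assumption beyond the standard ones. For constant $C$ it requires $O(H)$ transitions, a factor $H$ below the lower bound for independent transitions. The second row is the setting of~\cite{fan} and of Bellman-consistent pessimism~\cite{xie}. There the horizon is a genuine barrier, even with trajectories and a known goal.

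\section{Related Work}

\paragraph{Offline RL.} Analyses under completeness and concentrability appear in~\cite{ms,cj,xj}, and pessimism weakens the coverage requirement to a single policy~\cite{xie,cheng}. The closest work is that of Xi and Xie~\cite{xixie}. Their lower bound hides whether a state has high or low variance. They also obtain $\widetilde O(H)$ queries with a generative model, by resampling a state to estimate its variance. We borrow their hidden-variance device, their information measure (our $\iota$), and their residual form of the total variance argument~\cite{azar}. Our learner cannot resample states. Testing Bellman residuals against weight functions follows~\cite{xj,zw}, and second-moment completeness is used in~\cite{voql,di}.

\paragraph{Horizon-free RL.} For online tabular RL, the number of episodes is logarithmic in $H$~\cite{wdyk} and can be made independent of it~\cite{lwy,zjd,zzfd}. Polylogarithmic dependence is known for offline tabular problems~\cite{ren}, for online linear MDPs~\cite{zlcd}, and for online and offline learning with a realizable class of transition models~\cite{wzls}. Each of these results assumes a model of the dynamics. Ours assume none.

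\paragraph{Trajectory data.} Without completeness, offline RL is intractable from independent transitions~\cite{foster}. Trajectories help when the values of all policies are linear~\cite{tkachuk}, but not when only the target policy's value is realizable~\cite{jia}. Under partial coverage, realizability and completeness for the optimal value alone are insufficient~\cite{liu}, which is why our partial-coverage results use a policy class. We hide variables behind random state labels as in~\cite{foster,jia}.

\section{Preliminaries}

\paragraph{CGO setup.} States $s$ and contexts $c$ range over countable sets, and each state has finitely many actions. We write $x=(s,c)$. The context is fixed during an episode. The kernel $P(\cdot|s,a)$ ignores the context and has total mass at most $\gamma<1$. With the remaining probability the episode terminates in $\bot$. Discounting is the special case $P=\gamma P_0$ with $P_0$ stochastic. From any point, the expected number of remaining steps is at most $H=1/(1-\gamma)$.

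The goal indicator is $R(x)\in\{0,1\}$. Let $V^\pi(x)$ be the probability that $\pi$ reaches a goal before termination, and let $J(\pi)=\E_{x_0\sim d_0}V^\pi(x_0)$, where $d_0$ is known. For a function $U$ we set $U(\bot)=0$ and $(PU)(x,a)=\sum_{s'}P(s'|s,a)U(s',c)$. Define $Q^\pi=PV^\pi$. For a binary function $g$, let $V^*_g$ be the largest probability of reaching $\{g=1\}$, and let $Q^*_g=PV^*_g$.

\paragraph{Offline datasets.} The learner receives $n$ i.i.d.\ unlabeled trajectories, each recorded until termination. Their initial distribution and behavior policy are arbitrary and unknown, and the behavior may depend on the history. Independently, the learner receives $n$ i.i.d.\ context-goal pairs from a distribution $\mugoal$ supported on $\{R=1\}$. Following the data augmentation of~\cite{fan}, we attach the $i$-th context to the $i$-th trajectory. Let $\mu$ be the law of the result. If the two datasets differ in size, $n$ is the smaller size.

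\paragraph{Ordinary offline RL.} A discounted MDP with observed rewards $r\in[0,1]$ is a CGO problem with one context and a known goal. Add a goal state with a single, terminating action, and enter it with probability $(1-\gamma)r(s,a)/2$ at each step. This doubles $H$, multiplies values by $(1-\gamma)/2$, and preserves realizability, completeness and concentrability. A logged trajectory of geometric length is converted by appending the goal with probability $r/2$ after its last step.

\section{Bellman Error Betting (BEB)}

We first relate two notions of coverage (Section~\ref{sec:hit}) and then describe the algorithm (Section~\ref{sec:method}).

\subsection{From Visits to Hits}\label{sec:hit}

Let $D^\mu(x,a)$ be the expected number of visits to $(x,a)$ in a data trajectory. For a policy $\pi$ started from $d_0$, let $D^\pi$ count the visits made before a goal is reached, and let $\bar D^\pi$ count all visits when goals are ignored. We write $D(r)=\sum_{x,a}D(x,a)r(x,a)$.

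Given a function $\kappa(x,a)\in[0,1]$, \emph{mark} each step of a trajectory independently with probability $\kappa(x_t,a_t)$. Let $m^\mu(\kappa)$, $m^\pi(\kappa)$ and $\bar m^\pi(\kappa)$ be the probabilities that at least one of the steps counted by $D^\mu$, $D^\pi$ and $\bar D^\pi$, respectively, is marked.

\begin{definition}\label{def:cov}
Let $\nu^\pi$ be the sub-probability law of the first goal that $\pi$ reaches, and let $\GG$ be the learner's class of goal indicators. With $0/0=0$, define
\[
\Call=\sup_\pi\Big\|\frac{\bar D^\pi}{D^\mu}\Big\|_\infty,\qquad
\Cdyn(\pi)=\Big\|\frac{D^\pi}{D^\mu}\Big\|_\infty,
\]
\[
\Chit(\pi)=\sup_\kappa\frac{m^\pi(\kappa)}{m^\mu(\kappa)},\qquad
\Cgoal(\pi)=\max_{g\in\GG}\frac{\nu^\pi(g=0)}{\mugoal(g=0)}.
\]
\end{definition}

The first two are the usual all-policy and single-policy concentrability coefficients, and $\Cgoal$ is that of~\cite{fan}. The hitting coefficient satisfies $\Cdyn(\pi)\le\Chit(\pi)\le H\Cdyn(\pi)$. For the first inequality, let $\kappa$ tend to zero on a single pair. For the second, use $m^\pi(\kappa)\le D^\pi(\kappa)$ and $D^\mu(\kappa)\le Hm^\mu(\kappa)$.

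Hits are what matter for trajectory data. A state that is entered with probability $1/H$ and then occupied for $H$ steps has one expected visit, yet $o(H)$ trajectories will usually miss it. The next lemma shows that all-policy concentrability already controls hits.

\begin{lemma}\label{lm:hit}
For every $\kappa$ and every policy $\pi$, $\ \bar m^\pi(\kappa)\le\Call\,m^\mu(\kappa)$.
\end{lemma}

The proof is in Appendix~\ref{app:hit}. It is a controlled version of the last-exit representation of hitting probabilities in potential theory~\cite{chung}.

\subsection{Method}\label{sec:method}

The learner has finite classes $\FF$ and $\FF'$ of $[0,1]$-valued functions of $(x,a)$, a finite class $\GG$ of binary functions of $x$, and possibly a finite class $\Pi$ of stationary policies. We write $f(x,\pi)=\E_{a\sim\pi(x)}f(x,a)$. When no policy class is used, we set $\Pi=\{\star\}$ and $f(x,\star)=\max_af(x,a)$.

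A \emph{candidate} is a triple $(\pi,f,g)\in\Pi\times\FF\times\GG$. Its state value and its error on a transition $(x,a,x')$ are
\[
U(x)=\max\{g(x),f(x,\pi)\},\qquad \xi=f(x,a)-U(x').
\]
This form of $U$ comes from the action-augmented MDP of~\cite{fan}. For a confidence level $\delta\in(0,1)$, let
\[
L=\log\big(12\,|\Pi|\,|\GG|\,|\FF|\,|\FF'|^2/\delta\big),\qquad \lambda=\min\big\{1/24,\sqrt{L/n}\big\}.
\]
For $h,h'\in\FF'$, put $\hat e=f-h$ and $\hat v=\max\{0,f^2-2fh+h'\}$. The \emph{bets} against $f$ are the functions
\begin{equation}\label{eq:bets}
\frac{\hat e}{6},\qquad \lambda\operatorname{sign}(\hat e),\qquad \frac{\hat e}{6(\hat v+|\hat e|)}\qquad(h,h'\in\FF').
\end{equation}

\begin{center}
\fbox{\begin{minipage}{0.93\linewidth}
\textbf{Algorithm 1: BEB}

\smallskip
A candidate \emph{passes} if $g=1$ on all goal examples and, for every bet $w$ against $f$,
\begin{equation}\label{eq:test}
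\sum_{\text{all transitions}}\big(w(x,a)\,\xi-w(x,a)^2\,\xi^2\big)\le L.
\end{equation}
\textbf{Greedy output} ($\Pi=\{\star\}$). Let $\hat g$ be the pointwise minimum of all $g\in\GG$ that equal $1$ on the examples. Choose any $f$ such that $(\star,f,\hat g)$ passes, and return its greedy policy $\hat\pi$.

\smallskip
\textbf{Pessimistic output.} Return the $\hat\pi\in\Pi$ that maximizes the minimum of $\E_{d_0}U$ over the passing candidates $(\hat\pi,f,g)$.
\end{minipage}}
\end{center}

\paragraph{Interpretation.} The left side of~\eqref{eq:test} is a lower bound on the log-wealth of a gambler who stakes a fraction $w$ on each error $\xi$. If the candidate solves the Bellman equation, the game is fair. Otherwise one of the bets earns money. The algorithm does not use $H$, the behavior policy, or any coverage coefficient.

\section{CGO is Learnable at Any Horizon}

\emph{Can a fixed number of trajectories suffice for arbitrarily long tasks?} We answer this under the following assumptions.

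\begin{assumption}[Realizability]\label{as:real}
We have $R\in\GG$. In the \emph{optimal form}, $\Pi=\{\star\}$ and $Q^*_g\in\FF$ for all $g\in\GG$. In the \emph{policy form}, $Q^\pi\in\FF$ for all $\pi\in\Pi$.
\end{assumption}

\begin{assumption}[Completeness]\label{as:comp}
Every candidate satisfies $PU\in\FF'$.
\end{assumption}

\begin{assumption}[Second moments]\label{as:second}
Every candidate satisfies $P(U^2)\in\FF'$.
\end{assumption}

With $\GG=\{R\}$ and $\FF'=\FF$, Assumptions~\ref{as:real} and~\ref{as:comp} in optimal form are the standard ones of~\cite{cj}. In policy form they follow from the two assumptions of~\cite{fan}.

\begin{theorem}[All policies covered]\label{th:all}
Suppose that Assumption~\ref{as:real} (optimal form) and Assumption~\ref{as:comp} hold, and that $\GG$ is closed under pointwise minima. With probability at least $1-\delta$, the greedy output satisfies, for every policy $\pi$,
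\[
J(\pi)-J(\hat\pi)\ \lesssim\ \sqrt{\frac{\Call\,\min\{\Call,H\}\,L}{n}}+\frac{\Cgoal(\pi)\,L}{n}.
\]
\end{theorem}

\begin{theorem}[One policy covered]\label{th:single}
Suppose that Assumption~\ref{as:real} (policy form) and Assumption~\ref{as:comp} hold. With probability at least $1-\delta$, the pessimistic output satisfies, for every $\pi\in\Pi$,
\begin{align*}
\text{(i)}\quad J(\pi)-J(\hat\pi)&\ \lesssim\ \sqrt{\frac{H\,\Cdyn(\pi)\,L}{n}}+\frac{\Cgoal(\pi)\,L}{n},\\
\text{(ii)}\quad J(\pi)-J(\hat\pi)&\ \lesssim\ \sqrt{\frac{\Chit(\pi)\,L}{n}}+\frac{\Cgoal(\pi)\,L}{n}\qquad\text{if Assumption~\ref{as:second} also holds.}
\end{align*}
\end{theorem}

Throughout, $\lesssim$ hides only absolute constants. The proofs are in Appendix~\ref{app:upper}.

\paragraph{Interpretation.} In ordinary offline RL we have $\GG=\{R\}$, so the closure condition holds and $\Cgoal=0$. Theorem~\ref{th:all} then says that $O(\Call^2L/\eps^2)$ trajectories suffice for every $H$.

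The reason is that $V^*$ is a bounded supermartingale under \emph{every} behavior, so its variance summed over a trajectory is at most one. For a wrong candidate, the same sum is at most one plus twice its total Bellman error. A wrong candidate therefore cannot conceal its error behind noise, and the sign bet exposes it without knowing the variance at any state.

Pessimism has to evaluate suboptimal policies as well. The value $V^\pi$ is a martingale under $\pi$, but it can accumulate variance of order $H$ under the behavior policy. The third bet uses second moments to discount the noisy states. Without them a factor $H$ is lost, and the next section shows that every algorithm loses it.

\section{Lower Bounds}

\subsection{Results}

\begin{theorem}\label{th:lower}
There are absolute constants $c_0,C_0>0$ such that the following holds for all integers $d\ge1$, all $C,H\ge C_0$ and all $\eps\in(0,c_0]$. In each case below there are known classes $\Pi,\FF,\FF'$, each of size at most $4^d$, and a family of finite instances with one context, a known goal and a stationary Markov behavior policy. Every learner has regret greater than $\eps$ with probability at least $1/4$ on some instance, even if it may return history-dependent policies.
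\begin{enumerate}
\item[(a)] Assumptions~\ref{as:real} (optimal form) and~\ref{as:comp} hold with $\FF'=\FF$, we have $\Call\le C$, and $n\le c_0\,d\,C\min\{C,H\}/\eps^2$. Regret is measured against an optimal policy.
\item[(b)] Assumptions~\ref{as:real} (policy form) and~\ref{as:comp} hold, the best policy $\pi$ in $\Pi$ has $\Cdyn(\pi)\le\Chit(\pi)\le C$, we have $H\ge1/\eps$, and $n\le c_0\,d\,CH/\eps^2$. Regret is measured against $\pi$.
\item[(b$'$)] The conditions of (b) hold, and $n\le c_0\,d\,CH$. In addition, $\pi$ is optimal among all policies, each state has at most two actions, and the behavior policy is known.
\item[(c)] Assumptions~\ref{as:real} (policy form), \ref{as:comp} and~\ref{as:second} hold, an optimal policy $\pi\in\Pi$ has $\Chit(\pi)\le C$, and $n\le c_0\,d\,C/\eps^2$. Regret is measured against $\pi$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. In part (b), the learner must decide whether to enter a maze and wait there. In one world this is optimal and well covered. In the other, persistent waiting triggers a lock that the behavior policy almost never meets. Realizability forces the second world to leave a trace in the data, namely a drift of order $\eps/H$ per step. Noise caused by the behavior's own actions masks this drift.

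\subsection{Discussion and Limitation}

Our results are statistical, and BEB enumerates its candidates. We treat finite, exactly specified classes. Discretizing an infinite class would in general introduce a factor $\log H$ through its covering number, and we do not carry this out. With unknown goals, Theorem~\ref{th:all} needs $\GG$ to be closed under intersections, the classical condition for one-sided learning~\cite{natarajan}; Theorem~\ref{th:single} does not. The tight bound in Theorem~\ref{th:lower}(b) uses many actions and an unknown behavior policy. Under the extra restrictions of (b$'$) we prove that the dependence on $H$ is linear, but we do not determine the dependence on $\eps$.

\section{Conclusion}

Under the standard assumptions of offline RL, the number of trajectories needed to learn a good policy is bounded independently of the horizon. Relaxing coverage to a single policy costs one factor of $H$. Modeling second moments removes that factor when the data cover the policy's hitting probabilities.

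\begin{thebibliography}{99}\small
\bibitem{voql} A. Agarwal, Y. Jin, T. Zhang. VO$Q$L: Towards optimal regret in model-free RL with nonlinear function approximation. COLT, 2023.
\bibitem{azar} M. G. Azar, R. Munos, H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. Machine Learning, 2013.
\bibitem{cms} N. Cesa-Bianchi, Y. Mansour, G. Stoltz. Improved second-order bounds for prediction with expert advice. Machine Learning, 2007.
\bibitem{cj} J. Chen, N. Jiang. Information-theoretic considerations in batch reinforcement learning. ICML, 2019.
\bibitem{cheng} C.-A. Cheng, T. Xie, N. Jiang, A. Agarwal. Adversarially trained actor critic for offline reinforcement learning. ICML, 2022.
\bibitem{chung} K. L. Chung. Probabilistic approach in potential theory to the equilibrium problem. Annales de l'Institut Fourier, 1973.
\bibitem{di} Q. Di, H. Zhao, J. He, Q. Gu. Pessimistic nonlinear least-squares value iteration for offline reinforcement learning. ICLR, 2024.
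\bibitem{fan} Y. Fan, J. Li, A. Swaminathan, A. Modi, C.-A. Cheng. How to solve contextual goal-oriented problems with offline datasets? NeurIPS, 2024.
\bibitem{foster} D. J. Foster, A. Krishnamurthy, D. Simchi-Levi, Y. Xu. Offline reinforcement learning: Fundamental barriers for value function approximation. COLT, 2022.
\bibitem{jia} Z. Jia, A. Rakhlin, A. Sekhari, C.-Y. Wei. Offline reinforcement learning: Role of state aggregation and trajectory data. COLT, 2024.
\bibitem{ja} N. Jiang, A. Agarwal. Open problem: The dependence of sample complexity lower bounds on planning horizon. COLT, 2018.
\bibitem{lwy} Y. Li, R. Wang, L. F. Yang. Settling the horizon-dependence of sample complexity in reinforcement learning. FOCS, 2021.
\bibitem{liu} H. Liu, B. Snyder, C.-Y. Wei. On the complexity of offline reinforcement learning with $Q^\star$-approximation and partial coverage. arXiv:2602.12107, 2026.
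\bibitem{ms} R. Munos, Cs. Szepesv\'ari. Finite-time bounds for fitted value iteration. JMLR, 2008.
\bibitem{natarajan} B. K. Natarajan. On learning Boolean functions. STOC, 1987.
\bibitem{ren} T. Ren, J. Li, B. Dai, S. S. Du, S. Sanghavi. Nearly horizon-free offline reinforcement learning. NeurIPS, 2021.
\bibitem{tkachuk} V. Tkachuk, G. Weisz, Cs. Szepesv\'ari. Trajectory data suffices for statistically efficient learning in offline RL with linear $q^\pi$-realizability and concentrability. NeurIPS, 2024.
\bibitem{wdyk} R. Wang, S. S. Du, L. F. Yang, S. M. Kakade. Is long horizon RL more difficult than short horizon RL? NeurIPS, 2020.
\bibitem{wzls} Z. Wang, D. Zhou, J. C. S. Lui, W. Sun. Model-based RL as a minimalist approach to horizon-free and second-order bounds. ICLR, 2025.
\bibitem{xixie} S. Xi, T. Xie. Closing the horizon gaps in sample-efficient offline reinforcement learning with function approximation. arXiv:2612.22753, 2026.
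\bibitem{xie} T. Xie, C.-A. Cheng, N. Jiang, P. Mineiro, A. Agarwal. Bellman-consistent pessimism for offline reinforcement learning. NeurIPS, 2021.
\bibitem{xj} T. Xie, N. Jiang. $Q^\star$ approximation schemes for batch reinforcement learning: A theoretical comparison. UAI, 2020.
\bibitem{zw} A. Zanette, M. J. Wainwright. Bellman residual orthogonalization for offline reinforcement learning. NeurIPS, 2022.
\bibitem{zjd} Z. Zhang, X. Ji, S. S. Du. Horizon-free reinforcement learning in polynomial time: The power of stationary policies. COLT, 2022.
\bibitem{zlcd} Z. Zhang, J. D. Lee, Y. Chen, S. S. Du. Horizon-free regret for linear Markov decision processes. ICLR, 2024.
\bibitem{zzfd} R. Zhou, Z. Zhang, M. Fazel, S. S. Du. Asymptotically optimal regret for reinforcement learning without horizon dependence. arXiv:2607.19854, 2026.
\end{thebibliography}

\appendix

\section{Theoretical Analysis}\label{app:upper}

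For a candidate, define the following functions of $(x,a)$:
\[
e=\E[\xi\mid x,a]=f-PU,\qquad v=\E[\xi^2\mid x,a]=f^2-2f\,PU+P(U^2),\qquad \iota=\frac{e^2}{v+|e|}.
\]
All of $|\xi|$, $|e|$, $v$ and $\iota$ lie in $[0,1]$. Since $1-U(x')=(1-f)+\xi$, the variable
\[
Y=(1-U(x'))^2-(1-f(x,a))^2
\]
satisfies
\begin{equation}\label{eq:Y}
\E[Y\mid x,a]=2(1-f)e+v\ \ge\ v-2|e|,\qquad |Y|\le\min\{1,2|\xi|\}.
\end{equation}

\subsection{Relations between Visits and Hits}\label{app:hit}

\begin{proof}[Proof of Lemma~\ref{lm:hit}]
Let $V(x)\in[0,1]$ be the largest probability, over all policies, of receiving a mark from $x$. It is the unique bounded solution of $V=\max_a[\kappa+(1-\kappa)PV]$. Put $r=\kappa\,(1-PV)\ge0$. The same equation reads $V=\max_a[r+PV]$, so $V$ is also the optimal value for the \emph{additive} reward $r$. If $\pi_r$ is optimal for $r$, then
\[
\bar m^\pi(\kappa)\le\E_{d_0}V=\bar D^{\pi_r}(r)\le\Call\,D^\mu(r).
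\]
It remains to show that $D^\mu(r)\le m^\mu(\kappa)$. Mark a data trajectory and pay $1-PV(x_t,a_t)$ at each marked step. The expected total payment is $D^\mu(r)$. Nothing is paid before the first mark. Suppose the first mark falls on $(x,a)$. That step pays $1-PV(x,a)$. The expected later payment equals the expected later sum of $r$, which is at most $PV(x,a)$ under any behavior because $V$ is optimal. The conditional expected total is thus at most $1$.
\end{proof}

Taking $\kappa\equiv1$ shows that $\Call\ge1$.

\begin{lemma}\label{lm:occ}
Let $D\le CD^\mu$ be a measure of mass at most $H$, and let $\zeta=m^\mu(e^2)$. Then $D(|e|)\le\sqrt{CH\zeta}+CH\zeta$.
\end{lemma}

\begin{proof}
Mark a data trajectory with $\kappa=e^2$. Write $D^\mu=D_1+D_2$, where $D_1$ counts the steps with no earlier mark. Then $D_1(e^2)=\zeta$, and $D_2$ has mass at most $H\zeta$. Let $D'=\min\{D,CD_1\}$. By Cauchy--Schwarz, $D'(|e|)\le\sqrt{H\cdot C\zeta}$. The remainder $D-D'\le CD_2$ has mass at most $CH\zeta$.
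\end{proof}

\subsection{High-Probability Events}

\begin{lemma}\label{lm:events}
Under Assumption~\ref{as:comp}, the following hold together with probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] Every candidate with $e\equiv0$ satisfies~\eqref{eq:test} for all bets.
\item[(b)] Every $g\in\GG$ that equals $1$ on the examples has $\mugoal(g=0)\le L/n$.
\item[(c)] Every passing candidate has $m^\mu(e^2)\le50L/n$.
\item[(d)] Under Assumption~\ref{as:second}, every passing candidate has $m^\mu(\iota)\le50L/n$.
\item[(e)] If $\Pi=\{\star\}$ and $n\ge576L$, every passing candidate has $m^\mu(|e|)\le38\sqrt{L/n}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Concatenate the trajectories, and let $\sum$ run over all their transitions. Suppose that adapted variables $X_t$ satisfy $\E[\exp X_t\mid\text{past},x_t,a_t]\le1$. The exponential of their partial sums is then a nonnegative supermartingale, so
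\begin{equation}\label{eq:ville}
\Pr\Big(\sum X_t>L\Big)\le \exp(-L).
\end{equation}
For $|y|\le1/2$ we use
\begin{equation}\label{eq:elem}
\exp(y-y^2)\le1+y,\qquad \exp(-y+y^2)\le1-y+3y^2.
\end{equation}
The first inequality is from~\cite{cms}. The second follows from $\exp u\le1+u+\frac34u^2$ for $u\le1$, applied with $u=-y+y^2$ and $u^2\le\frac94y^2$. Every bet has $|w|\le1/6$, so both apply to $y=w\xi$.

\emph{Parts (a) and (b).} If $e\equiv0$, then $w\xi$ has conditional mean zero. By~\eqref{eq:ville} and~\eqref{eq:elem}, each test fails with probability at most $\exp(-L)$. If $\mugoal(g=0)>L/n$, then $g$ fits all examples with probability at most $\exp(-L)$.

\emph{Two estimates.} Fix a candidate and a bet $w$. By~\eqref{eq:ville} and the second inequality in~\eqref{eq:elem}, except with probability $\exp(-L)$ we have $\sum(we-3w^2v)\le L+\sum(w\xi-w^2\xi^2)$. If the candidate passes, this gives
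\begin{equation}\label{eq:power}
\sum(we-3w^2v)\le2L.
\end{equation}
Next fix $\kappa$. For one trajectory, $\exp(-\sum_t\kappa)\le\prod_t(1-\kappa/2)$. The product is the probability that no mark survives when each mark is kept with probability $1/2$. Its mean is therefore at most $1-m^\mu(\kappa)/2$. By independence of the trajectories and Markov's inequality, except with probability $\exp(-L)$,
\begin{equation}\label{eq:convert}
m^\mu(\kappa)\le\frac2n\Big(\sum\kappa+L\Big).
\end{equation}

\emph{Parts (c) and (d).} Taking $h=PU$ in~\eqref{eq:bets} shows that $w=e/6$ is a bet. It satisfies $we-3w^2v\ge e^2/12$, so~\eqref{eq:power} gives $\sum e^2\le24L$. Under Assumption~\ref{as:second} we may also take $h'=P(U^2)$, so $w=e/(6(v+|e|))$ is a bet. It satisfies $we-3w^2v\ge\iota/12$, so $\sum\iota\le24L$. Both claims now follow from~\eqref{eq:convert}.

\emph{Part (e).} Here $U(x)\ge f(x,a)$ for \emph{every} action $a$. Hence $Y_t\le(1-U(x_{t+1}))^2-(1-U(x_t))^2$, and the $Y_t$ of one trajectory sum to at most $1$, whatever the behavior. Thus $\sum Y\le n$. By~\eqref{eq:Y} and the bound $\exp(-u)\le1-u+u^2$ for $|u|\le1$,
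\[
\E[\exp(-Y/8)\mid x,a]\le1-\frac{v-2|e|}8+\frac{4v}{64}\le\exp\Big(\frac{|e|}4-\frac v{16}\Big).
\]
By~\eqref{eq:ville}, except with probability $\exp(-L)$,
\begin{equation}\label{eq:var}
\sum v\le2n+16L+4\sum|e|.
\end{equation}
Apply~\eqref{eq:power} to the bet $w=\lambda\operatorname{sign}(e)$, where $\lambda=\sqrt{L/n}\le1/24$:
\[
\lambda\sum|e|\le2L+3\lambda^2\sum v\le9L+\frac\lambda2\sum|e|.
\]
So $\sum|e|\le18\sqrt{nL}$, and~\eqref{eq:convert} gives the claim.

\emph{Union bound.} For each candidate we used at most $3|\FF'|^2$ events in (a), three for~\eqref{eq:power}, three for~\eqref{eq:convert} and one for~\eqref{eq:var}. Part (b) uses $|\GG|$ events. The total is at most $12|\Pi||\GG||\FF||\FF'|^2$.
\end{proof}

\subsection{Performance Bounds}

Run a policy $\pi'$ from $d_0$ and mark its steps with $\kappa$. Let $\tau$ be the first time $t$ at which $x_t$ is a goal, or $x_t=\bot$, or step $t-1$ was marked. At most one step before $\tau$ is marked, so
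\begin{equation}\label{eq:onemark}
\E\sum_{t<\tau}\kappa(x_t,a_t)=m^{\pi'}(\kappa).
\end{equation}
All sums below are integrable because $\E\tau\le H$.

\begin{lemma}\label{lm:sim}
Let $(\pi,f,g)$ be a candidate. Take $\pi'=\pi$, or any policy $\pi'$ if $\pi=\star$. Then
\[
J(\pi')-\E_{d_0}U\le\E\sum_{t<\tau}|e(x_t,a_t)|+m^{\pi'}(\kappa)+\nu^{\pi'}(g=0).
\]
\end{lemma}

\begin{proof}
Given the history up to $x_t$, we have $U(x_t)\ge\E f(x_t,a_t)=\E[U(x_{t+1})+e(x_t,a_t)]$. Summing over $t<\tau$ gives $\E_{d_0}U\ge\E U(x_\tau)-\E\sum_{t<\tau}|e|$. If $\pi'$ reaches a goal with no earlier mark, and $g=1$ at this goal, then $U(x_\tau)=1$. This event has probability at least $J(\pi')-m^{\pi'}(\kappa)-\nu^{\pi'}(g=0)$.
\end{proof}

In the next two proofs we work on the event of Lemma~\ref{lm:events}. Part (b) of that lemma gives $\nu^\pi(g=0)\le\Cgoal(\pi)L/n$ for every passing candidate. Regret is at most $1$, so a bound of the form $\sqrt u+u$ may be replaced by $2\sqrt u$.

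\begin{proof}[Proof of Theorem~\ref{th:all}]
By closure, $\hat g\in\GG$. Since $R$ fits the examples, $\hat g\le R$. The candidate $(\star,Q^*_{\hat g},\hat g)$ has $e\equiv0$ and passes, so the output is well defined. Let $(\star,f,\hat g)$ be the chosen candidate.

Run $\hat\pi$, and define $\hat\tau$ like $\tau$ with $\{\hat g=1\}$ in place of the goal set. For $t<\hat\tau$ we have $U(x_t)=f(x_t,a_t)$, and hence $\E_{d_0}U=\E U(x_{\hat\tau})+\E\sum_{t<\hat\tau}e$. If there is no mark, $U(x_{\hat\tau})$ is the indicator of reaching $\{\hat g=1\}$, which is contained in the goal set. Therefore
\begin{equation}\label{eq:greedy}
\E_{d_0}U-J(\hat\pi)\le\E\sum_{t<\hat\tau}|e|+\bar m^{\hat\pi}(\kappa).
\end{equation}
We add~\eqref{eq:greedy} to Lemma~\ref{lm:sim} for two choices of $\kappa$.

First take $\kappa=|e|$. As in~\eqref{eq:onemark}, each sum of residuals is at most the probability of a mark. If $n\ge576L$, Lemma~\ref{lm:hit} and Lemma~\ref{lm:events}(e) give
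\[
J(\pi)-J(\hat\pi)\le4\,\Call\,m^\mu(|e|)+\nu^\pi(\hat g=0)\le152\,\Call\sqrt{L/n}+\Cgoal(\pi)L/n.
\]
If $n<576L$, the last bound exceeds $1$ and holds trivially.

Then take $\kappa=0$. The two sums are at most $\bar D^\pi(|e|)$ and $\bar D^{\hat\pi}(|e|)$. Lemma~\ref{lm:occ} and Lemma~\ref{lm:events}(c) bound the regret by $O(\sqrt{\Call HL/n})+\Cgoal(\pi)L/n$. The theorem is the smaller of the two bounds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:single}]
For each $\pi'\in\Pi$, the candidate $(\pi',Q^{\pi'},R)$ has $U=V^{\pi'}$ and $e\equiv0$, so it passes. The pessimistic value of $\hat\pi$ is therefore at most $J(\hat\pi)$. Let $(\pi,f,g)$ attain the pessimistic value of the comparator $\pi$. The choice of $\hat\pi$ gives
\[
J(\pi)-J(\hat\pi)\le J(\pi)-\E_{d_0}U.
\]
For (i), apply Lemma~\ref{lm:sim} with $\kappa=0$, followed by Lemma~\ref{lm:occ} and Lemma~\ref{lm:events}(c).

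For (ii), take $\kappa=\iota$. Write $m=m^\pi(\iota)\le50\,\Chit(\pi)L/n$ and $B=\E\sum_{t<\tau}|e|$. By Jensen's inequality and $f(x,\pi)\le U(x)\le1$,
\[
\E_{a\sim\pi(x)}(1-f(x,a))^2\ge(1-U(x))^2.
\]
Telescoping along a run of $\pi$ gives $\E\sum_{t<\tau}Y_t\le1$, and~\eqref{eq:Y} then gives $\E\sum_{t<\tau}v\le1+2B$. Since $|e|=\sqrt{\iota\,(v+|e|)}$, Cauchy--Schwarz and~\eqref{eq:onemark} yield $B^2\le m(1+3B)$. Hence $B\le\sqrt m+3m$. By Lemma~\ref{lm:sim}, the regret is at most $\sqrt m+4m+\Cgoal(\pi)L/n$.
\end{proof}

\section{Lower Bound Details}\label{app:lower}

In every construction there is one goal state, whose only action terminates, and $\GG=\{R\}$. Any probability that we leave unspecified goes to termination. We put $\alpha=4/H$. Every action below terminates with probability at least $1/H$, as the model requires.

\subsection{Hidden Variables and Independent Copies}

We describe \emph{latent} instances, whose states have a visible part and a hidden part in a finite set $\mathcal H$. Start states and the goal have no hidden part. To obtain an ordinary MDP, take a multiple $K$ of $|\mathcal H|$ and a uniformly random map $\psi:[K]\to\mathcal H$ with fibers of equal size. A state now consists of a visible part and a label $u\in[K]$, and it behaves as the latent state with hidden part $\psi(u)$. After every transition, a new label is drawn uniformly from the fiber of the new hidden part.

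In the \emph{ideal experiment}, the labels are instead independent and uniform on $[K]$, so they carry no information.

\begin{lemma}\label{lm:hide}
Consider the data together with one further episode of the returned policy, under any latent dynamics of horizon at most $H$. Their joint law, including the hidden parts and averaged over $\psi$, differs from that of the ideal experiment by $o(1)$ in total variation as $K\to\infty$. This holds uniformly over learners.
\end{lemma}

\begin{proof}
Given the first $j$ labels and their hidden parts, $\psi$ is uniform among the maps that agree with them. The next label repeats an earlier one with probability at most $j|\mathcal H|/K$. Otherwise, by symmetry, it is uniform over the unused labels. Both statements also hold in the ideal experiment. Couple the two experiments until a label repeats. The total number of steps has mean at most $(n+1)H$, so for every $T$ the coupling fails with probability at most $(n+1)H/T+2T^2|\mathcal H|/K$.
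\end{proof}

Each instance consists of $d$ disjoint copies of a small MDP, with start states $o_1,\dots,o_d$ and independent uniform parameters $\sigma_1,\dots,\sigma_d\in\{0,1\}$. Both $d_0$ and the data start at a uniformly chosen $o_i$. Running the returned policy in copy $i$ will produce a guess of $\sigma_i$. In the ideal experiment, the law of this guess given the data will not depend on $\sigma$. Let $\err_i$ be the probability that the guess is wrong, given the instance and the returned policy, and let $\err=\frac1d\sum_i\err_i$.

\begin{lemma}\label{lm:assouad}
Suppose that flipping any one $\sigma_i$ changes the law of the visible data by at most $1/10$ in total variation. Then $\Pr(\err\ge1/4)>0.26$ for all large $K$.
\end{lemma}

\begin{proof}
In the ideal experiment each guess is wrong with probability at least $(1-1/10)/2=0.45$. By Lemma~\ref{lm:hide}, $\E\,\err\ge0.45-o(1)$. Since $\err\le1$, we get $\Pr(\err\ge1/4)\ge(0.2-o(1))/0.75$.
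\end{proof}

This probability is averaged over $(\sigma,\psi)$, so any resulting lower bound on the failure probability holds for some fixed instance. We verify the hypothesis of Lemma~\ref{lm:assouad} using the chain rule for KL divergence, the bound $\mathrm{KL}\le\chi^2$, and Pinsker's inequality.

\subsection{Proof of Theorem~\ref{th:lower}(a) and (c)}

Part (a) adapts the construction of~\cite{xixie} to trajectories. Let
\[
q=\alpha\min\{C/12,H/4\}\in[\alpha,1],\qquad\beta=\frac{6q}{\alpha C}\le\frac12,\qquad\Delta=32\eps.
\]

\paragraph{One copy.} At the start state, the action \emph{leave} terminates. The action \emph{enter} moves to a visible state $y$ with probability $1/2$. It also draws a hidden type, \emph{calm} or \emph{noisy} with equal probability, which then stays fixed. There are three actions at $y$.
\begin{itemize}
\item Action $a\in\{0,1\}$ exits with probability $\alpha$, and then reaches the goal with probability $1/2-\Delta\mathbf 1\{a\ne\sigma\}$. If this exit does not occur and the type is noisy, a second exit occurs with probability $q/4$ and reaches the goal with probability $1/2$. With no exit, the state remains $y$.
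\item Action $2$ terminates with probability $q$ and otherwise remains at $y$.
\end{itemize}
The behavior policy enters with probability $\beta$ and acts uniformly at $y$.

\paragraph{Assumptions.} For both types, $V^*(y)=1/2$ and
\[
Q^*(y,a)=\tfrac12-\alpha\Delta\mathbf 1\{a\ne\sigma\}\quad(a=0,1),\qquad Q^*(y,2)=\tfrac{1-q}2.
\]
Let $\FF=\FF'$ consist of the $2^d$ possible functions $Q^*$. They all have the same state value $U=V^*$, so $PU=Q^*\in\FF$.

Starting in a given copy, any policy makes at most $1/(4\alpha)$ expected visits to $y$ with a given type. The behavior leaves $y$ with probability at most $2q$ per step, so it makes at least $\beta/(8q)$ such visits. Under every policy these visits are spread evenly over the labels of the type. The occupancy ratio at $y$ is thus at most $3\cdot2q/(\alpha\beta)=C$. At the start state it is at most $1/\beta\le C$. The bound at the goal follows from the bounds at its predecessors. Hence $\Call\le C$.

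\paragraph{Information.} Suppose that a trajectory is still at $y$ after $j$ actions from $\{0,1\}$. For either value of $\sigma$, the posterior probability of the noisy type is the same, and it is at least $(1-q/4)^j/2$. The next such action reaches the goal, and also terminates, each with probability at least $q(1-q/4)^j/32$. Flipping $\sigma$ moves mass $\alpha\Delta$ between these two outcomes. This step therefore has $\chi^2\le64\alpha^2\Delta^2/(q(1-q/4)^j)$.

Because of action $2$, the step takes place with probability at most $\beta(1+q/2)^{-j}$. Also $(1+q/2)(1-q/4)\ge1+q/8$. The KL divergence of the whole dataset is at most
\[
\frac nd\cdot\frac{64\beta\alpha^2\Delta^2}{q}\sum_{j\ge0}\Big(1+\frac q8\Big)^{-j}\le\frac{576\,n\beta\alpha^2\Delta^2}{dq^2}\lesssim\frac{n\eps^2}{d\,C\min\{C,H\}}.
\]
For small $c_0$, the hypothesis of Lemma~\ref{lm:assouad} holds.

\paragraph{Regret.} Run the returned policy from $o_i$, with the coins fixed so that entering succeeds and draws the calm type. Guess the action that triggers the exit, and count a run without an exit as a wrong guess. These coin values have probability $1/4$, and a wrong guess loses at least $\Delta$. No other coin values give a gain over the optimal policy. So the regret is at least $\Delta\,\err/4$, which is at least $2\eps$ when $\err\ge1/4$. This proves (a).

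\paragraph{Part (c).} This is the usual bandit instance. At $o_i$, action $a\in\{0,1\}$ reaches the goal with probability $1/2-\Delta\mathbf 1\{a\ne\sigma_i\}$, and action $2$ terminates. The behavior plays $0$ and $1$ with probability $1/C$ each. Let $\Pi$ consist of the $2^d$ deterministic choices from $\{0,1\}$, and let $\FF=\FF'$ consist of the $2^d$ possible action values. Then $PU=P(U^2)\in\FF$, and $\Chit(\pi)\le C$ for all $\pi\in\Pi$. Flipping $\sigma_i$ gives KL divergence $O(n\Delta^2/(dC))$. With the chosen action as the guess, the regret is at least $\Delta\,\err$. Lemma~\ref{lm:assouad} completes the proof. \qed

\subsection{Proof of Theorem~\ref{th:lower}(b) and (b$'$)}

The construction has a number $A$ of keys and parameters $p$ and $\Delta$:
\[
\text{(b):}\ \ A\text{ large},\ \ p=2048\eps\le\tfrac12,\ \ \Delta=\tfrac p{32};\qquad\qquad
\text{(b$'$):}\ \ A=1,\ \ p=\tfrac34,\ \ \Delta=\tfrac1{64}.
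\]
In both cases $pH\ge1$. We may assume $\alpha\le1/6$. Put
\[
\ell=\Big\lfloor\frac1{6\alpha}\Big\rfloor,\qquad \eta=\frac{\alpha p}{(1-\alpha)(1-p)}\le5\alpha p,\qquad \beta=\frac{c_1}{C}\le\frac12,
\]
where $c_1$ is an absolute constant fixed below.

\paragraph{One copy.} The visible states are the start, a lobby, and a maze with levels $z\in\{-1,0,1\}$, each of which is \emph{open} or \emph{locked}. The hidden variables are a type (calm or noisy), a counter, and a key that is redrawn uniformly from $[A]$ at every step. The lobby and the open levels offer the action \emph{wait} and $A$ \emph{shake} actions, one for each key. Locked levels offer only waiting.

Waiting keeps the type. Shaking with the correct key redraws the type uniformly, and shaking with a wrong key makes it calm. The other transitions are as follows.
\begin{itemize}
\item \emph{Start.} The action \emph{safe} reaches the goal with probability $(1/2-\Delta)/4$. The action \emph{enter} moves to the lobby with probability $1/2$, with the calm type.
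\item \emph{Lobby.} Under every action, the episode terminates with probability $\alpha/2$, moves to the open level $0$ with counter $0$ with probability $\alpha/2$, and otherwise stays in the lobby.
\item \emph{Waiting at level $z$.} An exit occurs with probability $\alpha$ and reaches the goal with probability $1/2+\sigma z/8$. If there is no exit, a \emph{drift} to level $-1$ occurs with probability $\sigma\eta$. If there is no drift either, and $z=0$ and the type is noisy, the level jumps with probability $1/4$ to a uniform element of $\{-1,1\}$. Otherwise the level is unchanged.
\item \emph{Shaking at an open level.} The episode terminates with probability $\alpha$ and otherwise moves to the open level $0$.
\item \emph{Lock.} If $\sigma=0$, the counter stays at $0$. If $\sigma=1$, each wait in the open maze adds $1$ to the counter, and each shake subtracts $2$, with a floor at $0$. When the counter reaches $\ell$, the maze is locked for the rest of the episode.
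\end{itemize}
The behavior policy enters with probability $\beta$. In the lobby and at the open level $0$, it waits or shakes with equal probability. At the open levels $\pm1$ it shakes. It always uses the correct key. This policy is stationary and Markov, and for $A=1$ it depends only on the visible state.

\paragraph{Realizability and completeness.} Let $\Pi$ consist of the $2^d$ policies that choose either safe or enter at each start state and always wait afterwards. Under such a policy with $\sigma=1$, a drift precedes the exit with probability $(1-\alpha)\eta/(\alpha+(1-\alpha)\eta)=p$. The jumps have mean zero. So the value at level $z$ is
\[
W_\sigma(z)=\frac12+\frac\sigma8\big((1-p)z-p\big),
\]
regardless of the hidden variables and of the lock. The value in the lobby is $W_\sigma(0)/2$. The action value of shaking in the maze is $(1-\alpha)W_\sigma(0)$. Hence $Q^\pi$ depends only on the visible state and the action, and it is the same for all $\pi\in\Pi$. Let $\FF$ consist of these $2^d$ functions.

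For every candidate, $U$ is affine in $z$ and takes the same values on open and locked levels. The backup of waiting at level $z$ is therefore
\begin{equation}\label{eq:backup}
\alpha\Big(\frac12+\frac{\sigma z}8\Big)+(1-\alpha)\big[\sigma\eta\,U(-1)+(1-\sigma\eta)\,U(z)\big],
\end{equation}
which does not depend on the hidden variables. The other backups do not depend on them either. So $PU$ is determined by $f$ and $(\sigma_1,\dots,\sigma_d)$, and the class $\FF'$ of all these backups has at most $4^d$ members.

\paragraph{Coverage.} The best $\pi\in\Pi$ enters exactly when $\sigma_i=0$, since $W_1(0)<1/2-\Delta<W_0(0)$. The data and $\pi$ choose a copy with the same probabilities, so it suffices to compare $m^\pi$ and $m^\mu$ within one copy. If $\sigma=1$, the ratio is at most $1/(1-\beta)\le2$.

If $\sigma=0$, then $\pi$ takes three kinds of steps: entering, waiting in the lobby with the calm type, and waiting at level $0$ with the calm type. The first kind is marked with probability at most $m^\mu(\kappa)/\beta$. Fix either of the other kinds, and let $\bar\kappa$ be the average of $\kappa$ over its labels. Under $\pi$, a step of this kind is marked with probability at most
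\[
\min\{1,\bar\kappa H\}\le\frac{2\bar\kappa H}{1+\bar\kappa H}.
\]
The behavior spends at least $\beta/(4\alpha)$ expected steps in the lobby, and likewise in the maze. Each such step is followed by a calm wait in the same part of the copy with probability at least $(1-\alpha)/8$. The expected number of marks of this kind is thus $\gtrsim\beta\bar\kappa H$. Given that one such mark occurs, their expected number is at most $1+\bar\kappa H$. Hence $m^\mu(\kappa)\gtrsim\beta\bar\kappa H/(1+\bar\kappa H)$.

A union bound over the three kinds gives $\Chit(\pi)\le c_1/\beta=C$ for an absolute constant $c_1$.

\paragraph{Information.} Consider a data trajectory that chooses enter in copy $i$. The keys it displays are independent and uniform, so they carry no information. A \emph{run} begins when the trajectory arrives at level $0$ from the lobby or by a shake. It lasts as long as the trajectory keeps waiting at level $0$. There are at most $1/\alpha$ runs in expectation, and a run contains a $(j+1)$-st wait with probability at most $2^{-(j+1)}$.

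For $\sigma=1$, we first make two changes to the process.
\begin{enumerate}
\item \emph{Remove the lock.} Let $k$ be the counter. The behavior shakes with probability at least $1/2$, and $\frac12\big(\frac32+\frac49\big)<1$. So $(3/2)^k$ increases by at most $1$ per step in expectation. The lock is therefore triggered with probability at most $(1+1/\alpha)(2/3)^\ell\le H(2/3)^\ell$.
\item \emph{Remove the drift from a run that no shake precedes.} Such a run exists with probability at most $\sum_{j\ge0}2^{-(j+1)}\alpha/2=\alpha/2$. It contains at most one wait in expectation. So this change has an effect with probability at most $\alpha\eta$.
\end{enumerate}

After these changes, the visible processes for $\sigma=0$ and $\sigma=1$ differ only at waits in runs that begin with a uniform type. After $j$ uneventful waits in such a run, the posterior probability of the noisy type is
\[
\rho_j=\frac{(3/4)^j}{1+(3/4)^j}
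\]
in both processes. Conditional on no exit, let $P_j$ be the law of the next level when $\sigma=0$. Then $P_j(-1)=\rho_j/8\ge(3/4)^j/16$. When $\sigma=1$, the law is $(1-\eta)P_j$ plus an atom of mass $\eta$ at $-1$. This step therefore has $\chi^2\le\eta^2/P_j(-1)\le16\eta^2(4/3)^j$. The KL divergence of the trajectory is at most
\[
\frac1\alpha\sum_{j\ge0}2^{-(j+1)}\cdot16\eta^2\Big(\frac43\Big)^j=\frac{24\eta^2}\alpha.
\]

Let $N=n\beta/d$ be the expected number of trajectories that choose enter in copy $i$. Flipping $\sigma_i$ changes the law of the visible data by at most
\[
N\alpha\eta+NH(2/3)^\ell+\sqrt{12N\eta^2/\alpha}
\]
in total variation. In both (b) and (b$'$) we have $N\le c_2H/p^2$, where $c_2\to0$ as $c_0\to0$. Using $\eta\le5\alpha p$ and $pH\ge1$, the three terms are at most $80c_2$, $c_2H^4(2/3)^{\lfloor H/24\rfloor}$ and $\sqrt{1200c_2}$. The factor $H^4(2/3)^{\lfloor H/24\rfloor}$ is bounded over $H$. So the hypothesis of Lemma~\ref{lm:assouad} holds for small $c_0$.

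\paragraph{Regret.} If $\sigma=0$, every exit is worth $1/2$, so the maze is worth at most $1/2$ under any policy.

Let $\sigma=1$, and consider any policy that has just arrived in the maze. Let $n_w$ and $n_s$ be its expected numbers of waits and shakes while the maze is open. The counter forces $n_w\le2n_s+\ell$. The open phase ends in an exit with probability $\alpha n_w$, in a failed shake with probability $\alpha n_s$, and otherwise in the lock.

Suppose that an open exit is worth at most $1/2+8\Delta$ and that the locked maze is worth at most $1/2-4\Delta$. The value of the policy is then at most
\begin{equation}\label{eq:maze}
\tfrac12-4\Delta+12\Delta\,\alpha n_w-\big(\tfrac12-4\Delta\big)\alpha n_s\ \le\ \tfrac12-4\Delta+12\Delta\,\alpha\ell\ \le\ \tfrac12-2\Delta,
\end{equation}
where we used $24\Delta\le1/2-4\Delta$ and $\alpha\ell\le1/6$.

In (b$'$) both suppositions always hold, because $8\Delta=1/8$ and $W_1(z)\le W_1(1)=1/2-4\Delta$. In particular, $\pi$ is optimal among all policies.

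In (b), consider the modified dynamics in which every key is treated as wrong. The type then stays calm and the level is never $1$. Both suppositions hold, because exits are worth at most $1/2$ and $W_1(z)\le W_1(0)=1/2-4\Delta$ for $z\le0$. Let $\theta$ be the probability, given the instance, that the returned policy ever plays a correct key. Its true value exceeds its value under the modified dynamics by at most $\theta$. In the ideal experiment each attempt succeeds with probability $1/A$, so Lemma~\ref{lm:hide} gives $\E\theta\le H/A+o(1)$. For large $A$ and $K$, Markov's inequality gives $\Pr(\theta>\Delta/32)\le0.01$. In (b$'$), set $\theta=0$.

Finally, guess $\sigma_i=0$ if the returned policy enters at $o_i$, and guess $\sigma_i=1$ otherwise. Entering leads to the maze with probability $1/4$. By~\eqref{eq:maze} and the value of the safe action, the regret against $\pi$ is at least $\Delta\,\err/4-\theta$. By Lemma~\ref{lm:assouad}, with probability at least $1/4$ this is at least $\Delta/32>\eps$. \qed

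\begin{remark}
The lower bound does not rely on $\FF'$ being different from $\FF$. Consider all $[0,1]$-valued functions of the visible state and the action that treat the shake actions alike, and whose value for waiting is affine in $z$ and equal on open and locked levels. They lie in a linear space of dimension $O(d)$. This class contains $\FF$, and by~\eqref{eq:backup} it is closed under the backups of every instance in the family.
\end{remark}

\end{document}
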